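# The Thermodynamic Cost of Leaving an Associative Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Dense Associative Memory network (DenseAM) driven through a sequence of memories must leave each one to reach the next. We ask how far optimal control can lower the cost of this operation. We treat polynomial networks of order $k$ with $N\to\infty$ neurons and $o(N^{k-1})$ random memories, under Glauber dynamics at a temperature that permits retrieval, and protocols of subexponential duration. For $k\ge3$, fields that remove a memory without knowing it produce an entropy of at least $B-o(1)$ per neuron, where $B$ is the free energy barrier around the unaligned state in thermal units. The bound covers neuron-specific fields of any strength and feedback controllers with $o(N)$ bits of memory, and an explicit protocol attains it. At inverse temperature $\beta\ge\ln2$, $B$ increases strictly with $k$ and tends to the Landauer value $\ln2$. For the Hopfield network, $k=2$, the corresponding cost vanishes. We also find an explicit critical corruption of cues. Below it, a cue suffices both to recall its memory and to leave it at vanishing cost per neuron. Above it, recall is impossible and leaving is dissipative.

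## I. Introduction

Associative memories store patterns as minima of an energy function and recall them by relaxation [1]. Replacing the quadratic energy of the Hopfield network by a polynomial of order $k$ raises the capacity from order $N$ to order $N^{k-1}$ [2]. Since these networks are spin systems, one can ask what the extra capacity costs in work and heat.

Rooke, Krotov, Balasubramanian and Wolpert [3] took up this question with stochastic thermodynamics. They showed that networks with $k\ge3$ have a spurious attractor at zero alignment, and they derived a mean field formula for the work done by fields built from corrupted cues. For one family of pulses, they found numerically that higher order networks require more work. They left the optimal control problem open, with two expectations: that the ordering in $k$ survives optimization, and that the cost of moving between equally deep memories vanishes under slow driving.

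Existing results do not decide these questions. Hysteresis losses have been computed for linear ramps in the Curie–Weiss model [4], but shaped and spatially resolved fields can greatly reduce dissipation in Ising systems [5, 6]. Thermodynamic speed limits [7] cover all protocols, but tend to zero as the duration grows. The closest general results are the duration-independent bounds of Kolchinsky and Wolpert [8]. These require a projection that commutes with every allowed generator, such as one supplied by a symmetry. Our fields may address each neuron separately, and the constraint is on what the controller knows. Closest in spirit is the result of Zhao, Zhang and Preskill [9] that, under cryptographic assumptions, some quantum states cannot be erased both efficiently and cheaply. Our bound concerns a specific classical dynamics and needs no hardness assumption.

We prove three results, for large networks with random memories, below saturation, at temperatures that permit retrieval, and for subexponential durations.

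**(1)** For $k\ge3$, leaving a memory about which the controller has no information produces an extensive entropy. Its minimum is exactly the height of the barrier around the spurious attractor of [3].

**(2)** A single explicit corruption level $\gamma_c$ is the threshold both for recalling a memory from a cue and for leaving it with vanishing dissipation per neuron.

**(3)** Suppose the cue for the incoming memory has corruption below $\gamma_c$. Without a cue for the outgoing memory, the optimal work of a switch increases strictly with $k$ (for $\beta\ge\ln2$), and slow driving does not remove it. With a good enough cue for the outgoing memory, the work per neuron can be made to vanish for every $k$. Each expectation of [3] thus holds in one of these settings and fails in the other.

Sec. II defines the network and its controllers. Sec. III finds the alignments that a cue can hold in equilibrium. Sec. IV states the bounds and compares networks of different orders, and Sec. V discusses their scope. The Appendices prove the theorems directly from the finite $N$ dynamics.

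## II. Background

### A. Dense Associative Memory Networks

We use the model of [3]. There are $N$ spins $\sigma_i=\pm1$ and $p$ independent, uniformly random memories $\boldsymbol\xi^\mu\in\{\pm1\}^N$. The alignments and energy are

$$\phi^\mu=\frac1N\boldsymbol\xi^\mu\cdot\boldsymbol\sigma,\qquad \mathcal H=-N\sum_{\mu=1}^p(\phi^\mu)^k-\mathbf h\cdot\boldsymbol\sigma .$$

Under Glauber dynamics, spin $i$ flips at rate $\Gamma_i=\frac12(1-\sigma_i\tanh\theta_i)$. Writing $\phi^\mu_{(i)}=\phi^\mu-\xi_i^\mu\sigma_i/N$, the exact local field is

$$\theta_i=\beta h_i+\beta\sum_\mu\xi_i^\mu R_i^\mu,\qquad R_i^\mu=\frac N2\Big[\big(\phi^\mu_{(i)}+\tfrac1N\big)^k-\big(\phi^\mu_{(i)}-\tfrac1N\big)^k\Big].\tag{1}$$

It does not depend on $\sigma_i$.

### B. Cues and Controllers

A cue $\boldsymbol\zeta$ with corruption $\gamma\in[0,\frac12]$ is obtained from a memory $\boldsymbol\xi$ by flipping each entry independently with probability $\gamma$. At $\gamma=\frac12$ it carries no information.

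A controller has an internal state $y$ in a finite set $\mathcal Y$. During $[0,t_f]$ it applies fields $\mathbf h(t,y)\in\mathbb R^N$ that are piecewise smooth in $t$. The state $y$ jumps, never simultaneously with a spin, at arbitrary bounded rates. These may depend on the time, the spins and the memories. Open-loop control is the case $|\mathcal Y|=1$.

We say that the controller **sees $\boldsymbol\xi$ with corruption $\gamma$** if the function $\mathbf h(\cdot,\cdot)$ is determined by $\boldsymbol\zeta$, the other memories and their cues, and independent randomness. This includes the protocols of [3], which are linear combinations of cues with one cue per memory. We place no limit on the size or speed of the fields.

We call the memories, cues and independent randomness the *disorder*. Brackets $\langle\cdot\rangle$ denote thermal averages at fixed disorder.

### C. Stochastic Thermodynamics

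Let $j_{zz'}$ be the probability flux between states $z=(\boldsymbol\sigma,y)$ and $z'$. The network and controller together produce entropy at the rate [12, 13]

$$\dot S_{\rm tot}=\sum_{\{z,z'\}}(j_{zz'}-j_{z'z})\ln\frac{j_{zz'}}{j_{z'z}} .$$

For open-loop control this gives $\Delta S_{\rm tot}=\beta(W-\Delta F)$, as in [3]. Here $W=-\int\langle\boldsymbol\sigma\rangle\cdot d\mathbf h$ is the work and $F$ is the nonequilibrium free energy.

Fix one memory $\boldsymbol\xi$, with alignment $\phi$. Define

$$s_i=\xi_i\sigma_i,\qquad g_i=\xi_i\tanh\theta_i,\qquad \bar g=\frac1N\sum_ig_i ,$$

and let $m_i$ be the conditional mean of $s_i$ given $y$ and the other spins. Given these variables, the two fluxes of spin $i$ are $(1\pm m_i)(1\mp g_i)/4$. Dropping the nonnegative terms due to jumps of $y$ yields

$$\dot S_{\rm tot}\ge\sum_i\langle J(m_i,g_i)\rangle,\qquad J(m,g)=(m-g)(\operatorname{artanh}m-\operatorname{artanh}g).\tag{2}$$

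The function $J$ is the symmetrized relative entropy of two binary distributions, so it is nonnegative and jointly convex. A flip of spin $i$ changes $\phi$ by $-2s_i/N$, so the exact drift of the alignment is

$$\sum_i\Gamma_i\,\frac{-2s_i}{N}=\bar g-\phi .\tag{3}$$

## III. Equilibrium Behaviour under a Cue

A memory with alignment $x$ exerts a field $a(x)=k\beta x^{k-1}$. Its free energy density $f$ is given by

$$\beta f(x)=I(x)-\beta x^k,\qquad I(x)=\tfrac{1+x}2\ln(1+x)+\tfrac{1-x}2\ln(1-x),$$

so that $\beta f'(x)=\operatorname{artanh}x-a(x)$. Throughout, we assume that retrieval is possible:

$$\beta>\beta_k:=\inf_{0<x<1}\frac{\operatorname{artanh}x}{kx^{k-1}} .$$

For $k\ge3$, the ratio on the right is strictly convex in $\ln x$ and diverges at both ends. Hence $f$ has exactly two critical points in $(0,1)$: a maximum at $\phi_u$ and the retrieval minimum at $\phi_*>\phi_u$. The barrier seen from the unaligned state is

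$$B=\beta f(\phi_u)=I(\phi_u)-\beta\phi_u^k>0 .\tag{4}$$

For $k=2$ only $\phi_*$ exists, and we set $\phi_u=B=0$.

Now add a field $\beta\mathbf h=b\boldsymbol\zeta$, and write $\epsilon=1-2\gamma$. The mean alignment of a freshly updated spin is

$$G_\gamma(a,b)=(1-\gamma)\tanh(a+b)+\gamma\tanh(a-b)=\frac{\sinh2a+\epsilon\sinh2b}{\cosh2a+\cosh2b}.\tag{5}$$

For $x\in[0,1]$, let $M_\gamma(x)=\sup_bG_\gamma(a(x),b)$. This function is Lipschitz. It satisfies $M_\gamma(x)\ge\tanh a(x)$, with equality at $\gamma=\frac12$. No strength of the cue can hold the network at an alignment in the **gap**

$$\mathcal G_\gamma=\{x\in(0,\phi_u):M_\gamma(x)<x\}.$$

To locate the onset of the gap, put $q(x)=\sinh2a(x)-x\cosh2a(x)$ and define

$$1-2\gamma_c=\max_{0\le x\le\phi_u}\epsilon(x),\qquad \epsilon(x)=\sqrt{x^2-\max\{q(x),0\}^2}.\tag{6}$$

**Lemma 1.** *If $\gamma<\gamma_c$, then $M_\gamma(x)>x$ on $[0,\phi_*]$. If $\gamma>\gamma_c$, then $\mathcal G_\gamma$ is nonempty. For $k=2$ we have $\gamma_c=\frac12$, and for $k\ge3$ we have $0<1-2\gamma_c<\phi_u$.*

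*Proof.* For $0<x<\phi_u$ we have $\tanh a(x)<x$, which is equivalent to $q<x$. By (5),

$$x-G_\gamma=\frac{x\cosh2b-q-\epsilon\sinh2b}{\cosh2a+\cosh2b}.$$

This is positive for $b\le0$. Moreover,

$$\inf_{b>0}\frac{x\cosh2b-q}{\sinh2b}=\epsilon(x)\in(0,x].$$

Thus $\epsilon>\epsilon(x)$ implies $M_\gamma(x)>x$. If $\epsilon<\epsilon(x)$, then $x-G_\gamma$ is positive for all $b$ and has positive limits $x\mp\epsilon$ as $b\to\pm\infty$. In that case $M_\gamma(x)<x$.

For $x=0$ or $x\in[\phi_u,\phi_*]$ we have $G_\gamma(a,0)\ge x$, and $\partial_bG_\gamma(a,0)>0$ whenever $\epsilon>0$. The last assertions follow from the range of $\epsilon(x)$ and from $\epsilon(\phi_u)=0$. ∎

## IV. Dynamics and Stochastic Thermodynamics

### A. Entropy Production in the Gap

A network that leaves a memory must cross the gap, and it cannot do so slowly. To see the consequence, suppose for the moment that $\phi$ and $\bar g$ do not fluctuate. A controller that knows only the cue cannot raise $\bar g$ appreciably above $M_\gamma(\phi)$ (Appendix A). Convexity in (2), together with (3), then gives inside the gap

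$$\frac{\dot S_{\rm tot}}N\ge J(\phi,\bar g)\ge-\dot\phi\,\big[\operatorname{artanh}\phi-\operatorname{artanh}M_\gamma(\phi)\big].$$

The right side is a total derivative. We therefore define

$$V_\gamma(x)=\int_{\mathcal G_\gamma\cap[-1,x]}\big[\operatorname{artanh}z-\operatorname{artanh}M_\gamma(z)\big]\,dz,\qquad B_\gamma=V_\gamma(\phi_u).\tag{7}$$

Then $0\le B_\gamma\le B$ and $B_{1/2}=B$. By Lemma 1, $B_\gamma>0$ for $\gamma>\gamma_c$.

This calculation is only a guide, because in a long protocol the crossing time is random and $\phi$ need not concentrate. Appendix B removes the assumption and proves **our first result**.

**Theorem 1.** *Fix $k\ge3$, $\beta>\beta_k$, $\gamma\in[0,\frac12]$ and $\eta>0$. There are $\alpha,c>0$ such that the following holds for all large $N$. Suppose that a controller sees $\boldsymbol\xi$ with corruption $\gamma$, and that*

$$p\le\alpha N^{k-1},\qquad t_f\le e^{cN},\qquad|\mathcal Y|\le e^{cN}.\tag{8}$$

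*Then, with probability at least $1-e^{-cN}$ over the disorder, every initial distribution satisfies*

$$\frac{\Delta S_{\rm tot}}N\ge\langle V_\gamma(\phi)\rangle_0-\langle V_\gamma(\phi)\rangle_{t_f}-\eta .\tag{9}$$

In particular, taking $\phi$ from $\phi_*$ to $0$ without information about $\boldsymbol\xi$ produces at least $N(B-\eta)$. This applies to each pulse in the chained protocols of [3], since a pulse uses only the cue of the incoming memory. It still applies if the pulse is reshaped or slowed, or if cues of other memories are added.

The gap also blocks motion in the opposite direction.

**Theorem 2.** *Fix $k\ge3$, $\beta>\beta_k$, $\gamma>\gamma_c$, $\eta>0$, and $x_1<x_2$ with $[x_1,x_2]\subset\mathcal G_\gamma$. The statement of Theorem 1 holds with (9) replaced by*

$$P\big(\phi(t_f)\ge x_2\big)\le P\big(\phi(0)>x_1\big)+\eta .$$

A similar well at zero overlap obstructs Langevin dynamics in tensor PCA [15]. Here the obstruction persists under time-dependent control.

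### B. Optimal Switching between Memories

Start the network with independent spins of means $\phi_*\xi_i^1$. A **switch** is a sequence of open-loop protocols, indexed by $N$, with the following properties.

- The fields are determined by cues $\boldsymbol\zeta^1,\boldsymbol\zeta^2$ with corruptions $\gamma_1,\gamma_2$, by $\boldsymbol\xi^3,\dots,\boldsymbol\xi^p$, and by independent randomness.
- The fields vanish at the beginning and end, and $t_f=e^{o(N)}$.
- At time $t_f$, we have $\phi^2\to\phi_*$ and $\max_{\mu\ne2}|\phi^\mu|\to0$ in probability.

Let $w^*$ be the infimum of the numbers $w$ such that some switch has $W\le Nw$ with probability tending to one. Combining Theorems 1 and 2 with explicit protocols gives **our main result**.

**Theorem 3.** *Let $k\ge3$, $\beta>\beta_k$ and $2\le p=o(N^{k-1})$. If $\gamma_2>\gamma_c$, no switch exists. If $\gamma_2<\gamma_c$, then*

$$\begin{aligned}
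&\beta w^*=0&&\text{for }\gamma_1<\gamma_c,\\
0<B_{\gamma_1}\le{}&\beta w^*\le B&&\text{for }\gamma_c<\gamma_1<\tfrac12,\\
&\beta w^*=B&&\text{for }\gamma_1=\tfrac12 .
\end{aligned}$$

*The same statements hold for the least entropy production per neuron.*

*For $k=2$, $\beta>\frac12$, $2\le p=o(N)$ and any $\gamma_2<\frac12$, there is a switch with $W=o(N)$ that uses no information about $\boldsymbol\xi^1$.*

The proof is in Appendices C and D. For $k\ge3$ and $\gamma_1=\frac12$, an optimal protocol has three stages.

1. A uniform field $\beta h_i=b$ lowers the old alignment $x$ slowly from $\phi_*$ to $\phi_u$. In the slow limit it follows
$$\sinh^2b=\cosh^2a(x)\,\frac{\tanh a(x)-x}{x}.$$
The field rises and then returns to zero, leaving the network on top of the barrier.
2. The network falls freely to the unaligned state and dissipates $NB$.
3. The new cue raises the new alignment slowly from $0$ to $\phi_*$.

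Stages 1 and 3 dissipate $o(N)$. They follow stationary states even where those states are unstable, which removes the ordinary hysteresis loss. By Theorem 1, the loss in stage 2 cannot be reduced.

If $\gamma_1<\gamma_c$, stages 1 and 2 can be replaced by running the recall of the old memory backwards. This is Bennett's uncomputation [11], carried out with a noisy input.

### C. Tradeoffs with Network Order

Let $\beta\ge\ln2$. Then $f(1)\le0$, so $\beta>\beta_k$ for every $k$, and

$$B=\max_{0\le x\le1}\big[I(x)-\beta x^k\big].$$

The bracket increases strictly with $k$ on $(0,1)$ and tends there to $I(x)$. **This gives our last result:**

$$0=B\big|_{k=2}<B\big|_{k=3}<B\big|_{k=4}<\cdots\longrightarrow\ln2 .$$

The limit is the Landauer cost [10] of erasing one unknown bit per neuron. By comparison, the identity of the active memory carries at most $\ln p=O(\ln N)$ nats. The couplings still hold the whole pattern, but at large $k$ the controller gains almost nothing from this.

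Control also enlarges the set of usable cues. Mean field relaxation from a cue succeeds only for $\gamma<(1-\phi_u)/2$. By Lemma 1, $\gamma_c$ is strictly larger for every $k\ge3$. Evaluating (4) and (6) at $\beta=1$ gives the following values.

| $k$ | 2 | 3 | 4 | 6 | 10 |
|---|---|---|---|---|---|
| Cost $B$ of leaving without a cue | 0 | 0.020 | 0.069 | 0.155 | 0.263 |
| Corruption limit under relaxation | 0.5 | 0.326 | 0.236 | 0.165 | 0.111 |
| Corruption limit $\gamma_c$ under control | 0.5 | 0.389 | 0.300 | 0.214 | 0.143 |

## V. Discussion

The spurious attractor of higher order networks was identified in [3] as a cause of failed recall. We have shown that it also sets the cost of successful operation. Apart from the boundary case $\gamma=\gamma_c$, a network with $k\ge3$ can leave a memory reversibly exactly when the controller knows enough to recall it. An operator who wants to avoid extensive dissipation should therefore keep each cue until the network has left the corresponding memory.

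Several questions remain. For $\gamma_c<\gamma_1<\frac12$ we have bounded the optimal work but not determined it. Our protocols pass through unstable states and take $N\to\infty$ before the slow limit, and we give no rate of convergence. The lower bounds extend to small positive values of $p/N^{k-1}$, but we have not treated loads near capacity. The proofs also use the Glauber form of the rates and a fixed temperature.

## Appendix A: Local Fields below Saturation

Write $\|\mathbf z\|=\frac1N\sum_i|z_i|$, and let $\mathbf r^\mu$ be the vector with entries $\xi_i^\mu R_i^\mu$. The number $R_i^\mu$ is the average of $kx^{k-1}$ over a subinterval of $[-1,1]$ that has length $2/N$ and has $\phi^\mu$ as an endpoint. Hence $|R_i^\mu|\le k$ and

$$\big|R_i^\mu-k(\phi^\mu)^{k-1}\big|\le\frac{k^2}N\Big(|\phi^\mu|+\frac2N\Big)^{k-2}.\tag{A1}$$

We first show that only boundedly many memories matter in any configuration. The union bound is in the spirit of Newman [16]. The use of a small set of approximate local fields follows the low-complexity gradient idea of Chatterjee and Dembo [17].

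**Lemma 2.** *Let $k\ge3$, $0<\delta<1$, $\tau=\delta/(96k^2)$ and $A(\boldsymbol\sigma)=\{\mu:|\phi^\mu|>\tau\}$. There are $\alpha,c'>0$ such that, for large $N$ and $p\le\alpha N^{k-1}$, the following hold for all $\boldsymbol\sigma$ with probability at least $1-e^{-c'N}$.*

*(i) $|A|\le2/\tau^2$, and the matrix $(\boldsymbol\xi^\mu\cdot\boldsymbol\xi^\nu/N)_{\mu,\nu\in A}$ has operator norm at most $2$.*

*(ii) $\|\sum_{\mu\notin A}\mathbf r^\mu\|\le\delta$.*

*(iii) $|\sum_{\mu\notin A}(\phi^\mu)^k-E_N|\le\delta$, where $E_N$ is a constant independent of $\boldsymbol\sigma$.*

*Proof.* By Hoeffding's inequality, all overlaps between distinct memories are at most $\tau^2/2$ in absolute value, except with exponentially small probability. If $n=|A|\ge1$, Cauchy–Schwarz applied to $\boldsymbol\sigma$ and $\sum_{\mu\in A}\operatorname{sign}(\phi^\mu)\boldsymbol\xi^\mu$ gives $n^2\tau^2\le n+n^2\tau^2/2$. Thus $n\le2/\tau^2$. The matrix in (i) then has absolute row sums at most $2$, which proves (i).

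Fix $\boldsymbol\sigma,\mathbf u\in\{\pm1\}^N$. For one memory, let $Y^0$ be any of $\mathbf u\cdot\mathbf r$, $N\phi^k$ and $-N\phi^k$. Set

$$Y=Y^0\,\mathbf 1\{|\phi|\le\tau\},\qquad Z=1+N\phi^2+(\mathbf u\cdot\boldsymbol\xi)^2/N .$$

Sub-Gaussianity and Cauchy–Schwarz give $\mathbb Ee^{Z/8}\le2$. By (A1),

$$|Y^0|\le k^2(|\phi|+2/N)^{k-2}Z .$$

Put $\nu=3/\delta$. For $N\ge2/\tau$, the last bound gives $\nu|Y|\le Z/16$. Since $|\phi|+2/N\le3\sqrt{Z/N}$, it also shows that $Y^2$ is at most a constant times $N^{2-k}Z^k$. Therefore

$$\mathbb Ee^{\nu Y}\le1+\nu\mathbb EY+\nu^2\,\mathbb E\big[Y^2e^{\nu|Y|}\big]\le\exp\big(\nu\mathbb EY+C_k\nu^2N^{2-k}\big).$$

Also $|\mathbb EY-\mathbb EY^0|\le2kNe^{-N\tau^2/2}$. Take $\alpha=1/(C_k\nu^2)$. Independence of the memories gives

$$\mathbb P\Big(\sum_\mu Y_\mu-p\,\mathbb EY^0>\delta N\Big)\le e^{-2N+o(1)} .$$

This survives a union bound over the $3\cdot4^N$ choices. For $Y^0=\mathbf u\cdot\mathbf r$ the mean is zero, because $R_i$ is independent of $\xi_i$. Maximizing over $\mathbf u$ then gives (ii). The other two choices give (iii), with $E_N=p\,\mathbb E\phi^k$. ∎

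Given $\delta>0$, call a time **good** if $\bar g\le M_\gamma(\phi)+\delta$ for every state $(\boldsymbol\sigma,y)$ with $\phi\ge0$. Call it **bad** otherwise.

**Lemma 3.** *Let $k\ge3$ and $\delta>0$. For all sufficiently small $\alpha,c>0$ and large $N$, the following holds. If the controller sees $\boldsymbol\xi$ with corruption $\gamma$ and (8) is satisfied, then with probability at least $1-e^{-cN}$ the bad times have total length at most $e^{-cN}$.*

*Proof.* Fix a time $t$. Apply Lemma 2 to the memories other than $\boldsymbol\xi$, with accuracy at most $\delta/(4\beta)$. By (1) and (A1), every state satisfies

$$\|\boldsymbol\theta-a(\phi)\boldsymbol\xi-\mathbf b\|\le\delta/2,\qquad\mathbf b=\beta\mathbf h(t,y)+\sum_{\mu\in A}a(\phi^\mu)\boldsymbol\xi^\mu .$$

Here $|A|$ is bounded and each alignment takes $N+1$ values. So $\mathbf b$ lies in a list of at most $N^C|\mathcal Y|$ vectors, determined by the other memories and the function $\mathbf h$.

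Condition on the cue, the other memories and their cues, and the controller's randomness. This fixes the list. The $\xi_i$ remain independent, with $\xi_i=\zeta_i$ with probability $1-\gamma$. For fixed $\mathbf b$ and $x\ge0$, the variables

$$\xi_i\tanh\big(a(x)\xi_i+b_i\big)=\tanh\big(a(x)+\xi_ib_i\big)$$

are independent and lie in $[-1,1]$. Their means are $G_\gamma(a(x),\zeta_ib_i)\le M_\gamma(x)$. Their average therefore exceeds $M_\gamma(x)+\delta/2$ with probability at most $e^{-N\delta^2/8}$.

Take a union bound over $\mathbf b$ and the possible values $x$ of $\phi$. Since $\tanh$ is 1-Lipschitz, $t$ is bad with probability at most $e^{-3cN}$ when $c$ is small. The expected length of the bad times is then at most $e^{-2cN}$. Markov's inequality completes the proof. ∎

## Appendix B: The Lower Bounds at Finite Size

### 1. Proof of Theorem 1

Bounding entropy production through convexity is a standard coarse-graining step [14]. Here we use tangent planes that depend on the current alignment. A cutoff keeps the errors from accumulating over long times.

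If the gap is empty, (9) follows from $\Delta S_{\rm tot}\ge0$. Otherwise fix a small $\eta'>0$ and define

$$r(x)=M_\gamma(x)+\delta,\qquad\lambda(x)=\operatorname{artanh}x-\operatorname{artanh}r(x).$$

Choose a compact set $K\subset\mathcal G_\gamma$, and then $\delta>0$, with two properties.

- The closed $2\delta$-neighbourhood $K'$ of $K$ lies in $\mathcal G_\gamma$, and $r(x)\le x-\delta$ on $K'$. In particular, $\lambda\ge\delta$ there.
- The function $x\mapsto\int_{-1}^x\mathbf 1_K\lambda$ is uniformly within $\eta'$ of $V_\gamma$.

**The cutoff.** For $\kappa\in(0,1)$, to be chosen below, put

$$\omega=e^{-\kappa\delta N},\qquad\chi(x)=\max\big\{e^{-\kappa N\operatorname{dist}(x,K)}-\omega,\,0\big\}.$$

Then $0\le\chi\le1$, and $\chi$ vanishes at distance $\delta$ or more from $K$. If $|x-x'|\le2/N$, then $|\chi(x')-\chi(x)|\le(e^{2\kappa}-1)(\chi(x)+\omega)$. Consequently, for any Lipschitz function $u$ on $K'$ and large $N$,

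$$|(\chi u)(x')-(\chi u)(x)|\le C\kappa\big(\chi(x)+\omega\big).\tag{B1}$$

Here $\chi u$ is extended by zero. The constant depends only on the supremum and Lipschitz norms of $u$. All constants $C$ below are independent of $\kappa$ and $N$.

**Entropy production.** For $x\in K'$, the convex function $J$ lies above its tangent plane at $(x,r)$, where $r=r(x)$:

$$J(m,g)\ge\ell(x;m,g):=\lambda(x)(m-g)+\frac{x-r}{1-x^2}(m-x)+\frac{x-r}{1-r^2}(r-g).$$

Since $J\ge0$, we also have $J(m,g)\ge\chi(x)\ell(x;m,g)$ for every $x$. Use this in the $i$th term of (2), with $x=\phi_{(i)}$.

The function $\ell$ is affine in $m$, and neither $\phi_{(i)}$ nor $g_i$ depends on $\sigma_i$. We may therefore replace $m_i$ by $s_i$ inside the thermal average. Next, (B1) lets us replace $\phi_{(i)}$ by $\phi$. Averaging over $i$ and using $\frac1N\sum_is_i=\phi$ gives

$$\frac{\dot S_{\rm tot}}N\ge\big\langle\chi(\phi)\,\ell(\phi;\phi,\bar g)\big\rangle-C\kappa\langle\chi(\phi)+\omega\rangle .$$

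The second term of $\ell(\phi;\phi,\bar g)$ vanishes. At a good time $\bar g\le r(\phi)$, so the third term is nonnegative. At such times, therefore,

$$\frac{\dot S_{\rm tot}}N\ge\langle D\rangle-C\kappa\langle\chi+\omega\rangle,\qquad D:=\chi(\phi)\lambda(\phi)(\phi-\bar g)\ge\delta^2\chi(\phi).\tag{B2}$$

**The potential.** Let $\tilde V(x)=\int_{-1}^x\chi\lambda$. Jumps of $y$ do not change $\phi$. By (3), and by (B1) with $u=\lambda$,

$$-\frac d{dt}\langle\tilde V(\phi)\rangle\le\langle D\rangle+C\kappa\langle\chi+\omega\rangle .\tag{B3}$$

Choose $\kappa$ so that $C\kappa\le\eta'\delta^2$. The errors proportional to $\chi$ in (B2) and (B3) are then at most $\eta'\langle D\rangle$. Hence, at good times,

$$\frac{\dot S_{\rm tot}}N\ge-\frac{1-\eta'}{1+\eta'}\,\frac d{dt}\langle\tilde V(\phi)\rangle-2C\omega .$$

At bad times we still have $\dot S_{\rm tot}\ge0$ and $|\frac d{dt}\langle\tilde V\rangle|\le C$. Integrating and applying Lemma 3 gives

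$$\frac{\Delta S_{\rm tot}}N\ge\frac{1-\eta'}{1+\eta'}\Big(\langle\tilde V\rangle_0-\langle\tilde V\rangle_{t_f}\Big)-2Ce^{(c-\kappa\delta)N}-Ce^{-cN}.$$

Take $c<\kappa\delta$. As $N\to\infty$, $\chi\to\mathbf 1_K$ boundedly, so $\tilde V$ is eventually uniformly within $2\eta'$ of $V_\gamma$. Since $0\le V_\gamma\le\ln2$, a small enough $\eta'$ gives (9). ∎

### 2. Proof of Theorem 2

Choose $\delta\in(0,1)$ such that $M_\gamma(x)+2\delta\le x$ on $[x_1,x_2]$. Put $\kappa=\delta/4$ and $\Psi(x)=\min\{1,e^{\kappa N(x-x_2)}\}$. Let $\mathcal L$ be the generator of the dynamics.

If $\phi\ge x_2$, then $\mathcal L\Psi\le0$, because $\Psi$ is at its maximum. If $\phi<x_1$, then $\mathcal L\Psi\le2Ne^{-\kappa N(x_2-x_1)}$. If $x_1\le\phi<x_2$ and the time is good, then (3) and the inequality $e^z-1\le z+z^2$ for $|z|\le1$ give

$$\mathcal L\Psi\le\Psi\sum_i\Gamma_i\big(e^{-2\kappa s_i}-1\big)\le N\Psi\big[\kappa(\bar g-\phi)+4\kappa^2\big]\le0 .$$

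At bad times, $\mathcal L\Psi\le N$. Lemma 3, with $c<\kappa(x_2-x_1)$, now yields

$$P(\phi(t_f)\ge x_2)\le\langle\Psi\rangle_{t_f}\le\langle\Psi\rangle_0+o(1)\le P(\phi(0)>x_1)+o(1).\qquad∎$$

## Appendix C: Construction of the Protocols

### 1. Mean Field Protocols

We use fields of the form $\beta h_i=b^0(t)+b^1(t)\zeta_i^1+b^2(t)\zeta_i^2$. Classify the sites by their type $(\xi^1,\xi^2,\zeta^1,\zeta^2)$. In this subsection, $\mathbb E$ averages over types and $m$ is the mean spin of a type. The mean field equations are

$$\dot m=-m+\tanh\vartheta,\qquad\vartheta=a(x^1)\xi^1+a(x^2)\xi^2+\beta h,\qquad x^\mu=\mathbb E[\xi^\mu m].\tag{C1}$$

For fields that vanish at both ends, the work density is $w=\int\mathbb E[h\dot m]\,dt$. Differentiating $\beta\mathcal F=\mathbb EI(m)-\beta(x^1)^k-\beta(x^2)^k$ gives

$$\beta w=\beta\Delta\mathcal F+\int\mathbb E\,J(m,\tanh\vartheta)\,dt .\tag{C2}$$

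We call the last term the dissipation. Between $m=\phi_*\xi^1$ and $m=\phi_*\xi^2$ we have $\Delta\mathcal F=0$.

Each stage involves one memory $\xi$ and one field $b\zeta$. Here $\zeta$ is either the cue of that memory or the constant $1$, which acts as a cue with $\gamma=\frac12$. The other alignment stays zero. Writing $m=\xi m_\pm$ on sites with $\xi\zeta=\pm1$, we have

$$\dot m_\pm=-m_\pm+\tanh(a(x)\pm b),\qquad\dot x=-x+G_\gamma(a(x),b).\tag{C3}$$

**Sweeps.** To move $x$ at a small constant velocity $v$, choose $b_v(x)$ with $G_\gamma(a(x),b_v(x))=x+v$. Then apply the open-loop field $b(t)=b_v(x(0)+vt)$. Uniqueness in (C3) gives $x(t)=x(0)+vt$.

The lags $e_\pm=\tanh(a\pm b)-m_\pm$ satisfy $\frac d{dt}e_\pm^2\le-e_\pm^2+(\dot a\pm\dot b)^2$. Hence

$$e_\pm(\text{end})^2+\int e_\pm^2\,dt\le e_\pm(0)^2+|v|\int(a'\pm b_v')^2\,|dx| .\tag{C4}$$

If $b_v$ is uniformly bounded, the $m_\pm$ stay away from $\pm1$, so $J\le Ce_\pm^2$. Suppose also that the right side of (C4) tends to zero with $v$. Then the dissipation vanishes, and the sweep ends within $o(1)$ of a stationary state.

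**Recalling or leaving with a cue, $\gamma<\gamma_c$.** The derivative $\partial_bG_\gamma$ has the sign of

$$(1-\gamma)-\gamma\,\frac{\cosh^2(a+b)}{\cosh^2(a-b)} .$$

For $a\ge0$, this is nonincreasing in $b$ and positive at $b=0$. So $\partial_bG_\gamma>0$ exactly on an interval $(-\infty,b^*)$ with $0<b^*\le\infty$. The function $G_\gamma$ maps this interval onto $(-\epsilon,M_\gamma(x))$.

By Lemma 1, compactness and the implicit function theorem, $b_v(x)$ exists on this branch for $x\in[0,\phi_*]$ and small $|v|$. It is jointly smooth in $(x,v)$, and $b_0(0)=b_0(\phi_*)=0$. By (C4), sweeps between $m=0$ and $m=\phi_*\xi$ have vanishing dissipation in either direction. After a downward sweep, $x=0$ exactly, and waiting at zero field sends $m$ to $0$.

**Leaving without a cue, $k\ge3$.** Use the uniform field and $v<0$. By (5), we can take $b_v>0$ with

$$\sinh^2b_v(x)=\cosh^2a(x)\,\frac{\tanh a(x)-x+|v|}{x-|v|},\qquad\phi_u\le x\le\phi_* .\tag{C5}$$

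These fields are uniformly bounded and tend to zero at both endpoints. Since $\tanh a(x)>x$ in the interior, dominated convergence gives

$$|v|\int(b_v')^2\,dx\le C\int\frac{|v|\,dx}{\tanh a(x)-x+|v|}\longrightarrow0 .$$

The sweep therefore has vanishing dissipation. It ends at $x=\phi_u$, within $o(1)$ of $m=\phi_u\xi$.

Hold the final field for one more unit of time. This moves $x$ into $(0,\phi_u)$ and costs $o(1)$ work. Then turn the field off, so that $x\to0$ and $m\to0$ with no further work. During these two steps $\beta\mathcal F$ falls by $B+o(1)$. By (C2), this is their dissipation.

**Leaving without a cue, $k=2$.** Use (C5) to sweep from $\phi_*$ down to a small $\rho>0$, again with vanishing dissipation. The function $b_0$ extends continuously to $x=0$, where $\sinh^2b_0=2\beta-1$.

Next hold the field at $\bar b=\rho+\max_{[0,\rho]}b_0$. Since $G_{1/2}$ decreases in $b>0$, we have $\dot x<0$ on $(0,\rho]$. Thus $x\to0$ and $m\to\tanh\bar b$. The net change of $m$ during this hold tends to zero as $v\to0$ and then $\rho\to0$. The field is constant, so the work and dissipation of the hold also tend to zero.

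Finally, starting from $m=\tanh\bar b$, lower the field slowly to zero and wait. The alignment stays zero, the lag estimate gives vanishing dissipation, and $m\to0$.

**Joining the stages.** Each wait converges to the exact initial state of the next stage. Solutions of (C1), and their work, depend continuously on initial data over finite times. We can therefore cut the waits to finite lengths, choosing the last one first, with arbitrarily small error.

For $\gamma_2<\gamma_c$, this gives finite protocols that end arbitrarily close to $m=\phi_*\xi^2$. Their values of $\beta w$ are arbitrarily close to $B$ without any use of $\boldsymbol\zeta^1$. If $\gamma_1<\gamma_c$, they can instead be made arbitrarily close to $0$.

### 2. Realization in the Finite Network

**Lemma 4.** *Fix one of these protocols, and let $k\ge2$ and $p=o(N^{k-1})$. Then, in probability, $W/N\to w$, $\phi^\mu(t_f)\to x^\mu(t_f)$ for $\mu=1,2$, and $\max_{\mu\ge3}|\phi^\mu(t_f)|\to0$.*

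*Proof.* Realize the dynamics with rate one Poisson clocks. At each ring, a uniform random variable sets the spin to $+1$ with probability $(1+\tanh\theta_i)/2$. Let $\tilde{\boldsymbol\sigma}$ use the same initial state, clocks and uniform variables, but the fields $\vartheta$ of (C1).

Given the types, the spins $\tilde\sigma_i(t)$ are independent with means $m(t)$. They are also independent of $\boldsymbol\xi^3,\dots,\boldsymbol\xi^p$. The law of large numbers and Hoeffding's inequality give the asserted limits for $\tilde{\boldsymbol\sigma}$. The fields have bounded variation, so it suffices to show that $d=\|\boldsymbol\sigma-\tilde{\boldsymbol\sigma}\|$ satisfies $\sup_t\langle d\rangle\to0$ in probability.

Corresponding alignments of the two processes differ by at most $d$. The coupling therefore gives

$$\frac{d}{dt}\langle d\rangle\le\langle\|\boldsymbol\theta-\boldsymbol\vartheta\|\rangle\le C\langle d\rangle+\beta\langle X\rangle+o(1),\qquad X=\Big\|\sum_{\mu\ge3}\mathbf r^\mu\Big\| .$$

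Here and below, $o(1)$ denotes errors whose thermal averages, integrated over $[0,t_f]$, tend to zero in probability.

For $k\ge3$, apply Lemma 2 to the memories $\mu\ge3$. Part (i) gives $\sum_{\mu\in A}(\phi^\mu)^2\le2$ and

$$\Big\|\sum_{\mu\in A}k(\phi^\mu)^{k-1}\boldsymbol\xi^\mu\Big\|\le k\Big(2\sum_{\mu\in A}(\phi^\mu)^{2k-2}\Big)^{1/2}\le2k\max_{\mu\ge3}|\phi^\mu| .$$

With (ii) and (A1), this yields $X\le\delta+2kd+o(1)$. Gronwall's inequality gives $\langle d\rangle\le C\delta+o(1)$, with $C$ independent of $\delta$. Now let $\delta\to0$.

For $k=2$, write $\boldsymbol\xi_i'=(\xi_i^\mu)_{\mu\ge3}$ and $\boldsymbol\phi'=(\phi^\mu)_{\mu\ge3}$, and let $|\cdot|$ be the Euclidean norm. For each fixed $L\ge0$,

$$\sup_{|\mathbf n|=1}\frac1N\sum_i\max\{|\boldsymbol\xi_i'\cdot\mathbf n|-L,\,0\}\le3e^{-L^2/2}+o(1).\tag{C6}$$

Indeed, Hoeffding's inequality bounds each mean by $3e^{-L^2/2}$. The summand is a 1-Lipschitz function of $\boldsymbol\xi_i'\cdot\mathbf n$ that vanishes at zero. The symmetrization and contraction inequalities [18] thus bound the expected largest deviation from the mean by $4\,\mathbb E|\frac1N\sum_i\boldsymbol\xi_i'|\le4\sqrt{p/N}$.

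Since $R_i^\mu=2\phi^\mu-2\xi_i^\mu\sigma_i/N$, the case $L=0$ of (C6) gives $X\le7|\boldsymbol\phi'|+2p/N$ with probability tending to one. For general $L$, (C6) gives

$$|\boldsymbol\phi'-\tilde{\boldsymbol\phi}'|\le Ld+6e^{-L^2/2}+o(1).$$

The mean of $|\tilde{\boldsymbol\phi}'|^2$ is at most $p/N$. Gronwall's inequality now yields $\langle d\rangle\le Ce^{CL-L^2/2}+o(1)$, and we let $L\to\infty$. ∎

Finally, let the accuracy of the mean field protocol improve sufficiently slowly with $N$. Lemma 4 then gives switches that achieve all the upper bounds on work in Theorem 3, including the statement for $k=2$.

## Appendix D: From Entropy Production to Work

Let $k\ge3$ and consider any switch. Its initial state is independent of the memories $\mu\ne1$. So at time zero, $\phi^1\to\phi_*$ and $\max_{\mu\ne1}|\phi^\mu|\to0$.

If $\gamma_2>\gamma_c$, Theorem 2 applied to $\boldsymbol\xi^2$ contradicts $\phi^2(t_f)\to\phi_*$. No switch exists in this case.

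Otherwise, apply Theorem 1 to $\boldsymbol\xi^1$. The function $V_{\gamma_1}$ is bounded and continuous, with $V_{\gamma_1}(\phi_*)=B_{\gamma_1}$ and $V_{\gamma_1}(0)=0$. Hence $\Delta S_{\rm tot}\ge NB_{\gamma_1}-o(N)$ in probability.

It remains to compare the free energies at the two ends. By Lemma 2, at zero field $|\mathcal H/N+E_N|\le\delta+2/\tau^2$ for every configuration. On typical initial and final configurations, $\mathcal H/N+E_N$ is within $\delta+o(1)$ of $-\phi_*^k$. Since $\delta$ is arbitrary, the mean energy changes by $o(N)$.

The initial entropy is $N[\ln2-I(\phi_*)]$. By subadditivity and concavity, the final entropy is at most

$$N\big[\ln2-I(\langle\phi^2\rangle_{t_f})\big]=N[\ln2-I(\phi_*)]+o(N).$$

Thus $\Delta F\ge-o(N)$, and

$$\beta W\ge\Delta S_{\rm tot}-o(N)\ge NB_{\gamma_1}-o(N).$$

This proves the lower bounds in Theorem 3. The first inequality also turns the upper bounds on work from Appendix C into upper bounds on entropy production. ∎

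## References

1. J. J. Hopfield, Proc. Natl. Acad. Sci. USA **79**, 2554 (1982).
2. D. Krotov and J. J. Hopfield, *Dense associative memory for pattern recognition*, NeurIPS (2016).
3. S. Rooke, D. Krotov, V. Balasubramanian and D. Wolpert, *Stochastic thermodynamics of associative memory*, arXiv:2601.01253.
4. Y.-X. Wu, J.-F. Chen and H. T. Quan, *Ergodicity breaking and scaling relations for finite-time first-order phase transition*, arXiv:2401.15592.
5. G. M. Rotskoff, G. E. Crooks and E. Vanden-Eijnden, *A geometric approach to optimal nonequilibrium control*, arXiv:1607.07425.
6. M. D. Louwerse and D. A. Sivak, *Multidimensional minimum-work control of a 2D Ising model*, arXiv:2201.08925.
7. N. Shiraishi, K. Funo and K. Saito, Phys. Rev. Lett. **121**, 070601 (2018).
8. A. Kolchinsky and D. H. Wolpert, *Work, entropy production, and thermodynamics of information under protocol constraints*, Phys. Rev. X **11**, 041024 (2021).
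9. H. Zhao, Y. Zhang and J. Preskill, *Learning to erase quantum states*, arXiv:2504.07341.
10. R. Landauer, IBM J. Res. Dev. **5**, 183 (1961).
11. C. H. Bennett, IBM J. Res. Dev. **17**, 525 (1973).
12. J. Schnakenberg, Rev. Mod. Phys. **48**, 571 (1976).
13. J. M. Horowitz and M. Esposito, Phys. Rev. X **4**, 031015 (2014).
14. M. Esposito, Phys. Rev. E **85**, 041125 (2012).
15. G. Ben Arous, R. Gheissari and A. Jagannath, Ann. Probab. **48**, 2052 (2020).
16. C. M. Newman, Neural Networks **1**, 223 (1988).
17. S. Chatterjee and A. Dembo, Adv. Math. **299**, 396 (2016).
18. M. Ledoux and M. Talagrand, *Probability in Banach Spaces* (Springer, 1991), Lemma 6.3 and Theorem 4.12.
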